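# EXACT LOW HANKEL RANK AS AN EXPLORATION HORIZON IN REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *low-rank Hankel hypothesis* states that value sequences of high-performing policies follow short linear recurrences. We determine what an exact version of it, for expected values, implies about exploration. Consider a finite Markov decision process with $K$ actions and effective horizon $H$. Suppose that under each near-optimal randomized stationary policy, the expected outputs of a class of critics share a recurrence of order $r$. We prove that the states where actions matter then split into $r$ layers. Apart from a term of rank at most $r+1$, an action affects visits to these states only in later layers. This bounds the relevant coverability coefficient by $8H(10K)^r$, for any number of states. If the class $\mathcal G$ contains a realizable family of critics and their Bellman backups, then $\widetilde O((10K)^rH^5\log|\mathcal G|/\varepsilon^2)$ online episodes suffice to find an $\varepsilon$-optimal policy. For $H\ge r$, $\Omega(K^r/\varepsilon^2)$ episodes can be necessary. If each critic has its own recurrence, or if the shared recurrence is required only for greedy policies, the cost can be $(H/r)^{\Omega(r)}$.

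# 1 INTRODUCTION

Sample-efficient reinforcement learning (RL) in large state spaces depends on structure that lets experience with one policy inform the evaluation of another. Standard assumptions supply this link directly. A low-rank transition model gives all policies a common feature space (Jin et al., 2020; Agarwal et al., 2020). Coverability gives them a common dominating distribution (Xie et al., 2023).

Anonymous (2026) propose a structure along the time axis. They observe that the values of trained critics along a rollout form a Hankel matrix of low effective rank, and they regularize critics toward short recurrences. Their theory concerns expected Hankel matrices under one fixed policy, and leaves sample-efficiency guarantees open.

The obstacle to such a guarantee is that the hypothesis treats each policy separately. The recurrence and the subspace it describes may both change with the policy. One can estimate the first terms of a value sequence and extrapolate, but this amplifies errors by $H^{\Theta(r)}$, where $H$ is the effective horizon and $r$ is the order (Sekhari et al., 2021).

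We show that the link between policies is nevertheless present. If exact recurrences hold on an open set of policies, they force a low-rank-plus-triangular decomposition over states that is common to all policies. Exploration then costs about as much as in a tree of depth $r$, and the horizon enters with an exponent independent of $r$.

**Contributions.** Our results concern expected sequences in finite Markov decision processes (MDPs) with $K$ actions. Results (i)–(iii) assume an exact order-$r$ recurrence, shared by a class of functions, under each policy in an open set (Assumption 4.1).

(i) *Temporal rank forces structure over states.* The states where actions affect the class have $r$ layers. On these states, the effect of actions on the successor measure is a matrix of rank at most $r+1$ plus a strictly layer-increasing matrix (§ 4.2, Theorem 4.3).

(ii) *Hankel rank bounds coverability.* The coverability coefficient of the last decision that matters is at most $8H(10K)^r$ (§ 4.3, Theorem 4.4).

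(iii) *Online sample efficiency.* Under realizability and Bellman completeness, a standard optimistic algorithm needs $\widetilde O((10K)^rH^5\log|\mathcal G|/\varepsilon^2)$ episodes (§ 5, Theorem 5.1). The guarantee is statistical; the algorithm need not be computationally efficient.

(iv) *Lower bounds.* The factor $K^r$ is necessary. Dropping the sharing requirement, or restricting it to greedy policies, permits a cost of $(H/r)^{\Omega(r)}$. Allowing recurrence residuals of size $(r/(H-1))^r$ permits a cost exponential in $H$ (§ 6, Theorem 6.1).

# 2 RELATED WORK

**Recurrences in reinforcement learning.** The closest guarantee is due to Sekhari et al. (2021). They use the recurrence satisfied by expected rewards in a rank-$d$ MDP to search a policy class $\Pi$ with $\widetilde O(H^{4d}K^{3d}\log|\Pi|/\varepsilon^2)$ episodes. They also show that a horizon exponent proportional to $d$ is necessary in that agnostic setting. Their argument goes from a low-rank kernel to recurrences. Ours starts from recurrences and recovers structure in the kernel. Our learning bound uses a Bellman-complete critic class, which they do not assume. Predictive state representations (Littman et al., 2001) also involve Hankel matrices, but posit one low-dimensional realization for all action sequences.

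**Coverability and irrelevant decisions.** Xie et al. (2023) prove that coverability controls the regret of GOLF (Jin et al., 2021). Section 5 adapts that algorithm and analysis to discounting; the new ingredient is the coverability bound. The idea of skipping states where actions do not matter comes from Weisz et al. (2023), who use it for linearly realizable values.

**Successor measures and short horizons.** Dubail et al. (2025) find low-rank structure in successor measures after a time shift. Laidlaw et al. (2023) relate the success of deep RL to short lookahead. Theorem 4.3 derives a low-rank part and a bounded-depth part from a single temporal assumption.

**Hankel matrices and linear algebra.** Kapralov et al. (2025) approximate a given positive semidefinite Hankel matrix by a Hankel matrix of low rank. We instead study a family of Hankel matrices indexed by policies. Policies enter through rank-one terms, as in structural controllability (Corfmat & Morse, 1976). Our layering uses the principal pivot transform of Tucker (1960) and a cycle argument from weighted matroid intersection (Schrijver, 2003, Chapter 41).

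# 3 PRELIMINARIES

**Markov decision processes.** The state space $\mathcal S$ is finite and the action space $\mathcal A$ has $K\ge2$ elements. The transition kernel is $p$ and the initial distribution is $\mu$. We discard states that are unreachable from $\mu$. Rewards lie in $[0,1]$ and have mean $R(s,a)$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Write $J(\pi)$ for the expected discounted return, $J^\star$ for its maximum, and

$$(\mathcal Tf)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\max_{a'}f(s',a').$$

**Policy-induced sequences.** Policies are stationary and may be randomized, unless stated otherwise. Policy $\pi$ has state transition matrix $P^\pi$. The uniform policy is $\pi_0$, and $P_0=P^{\pi_0}$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, set

$$q_t^{\pi,f}=\mathbb E_\pi f(s_t,a_t),\qquad t\ge0.$$

The occupancy $d^\pi$ is the law of $(s_\tau,a_\tau)$, where $\tau$ is independent of the trajectory and $\Pr(\tau=t)=(1-\gamma)\gamma^t$. We also write $d^\pi(s)$ for its state marginal.

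**Notation.** Measures are row vectors and functions are column vectors. The Hankel rank of a sequence is the rank of $(q_{i+j})_{i,j\ge0}$. We use Kronecker's theorem, which holds over any field. It states that this rank is at most $r$ if and only if the sequence satisfies a recurrence of order $r$. This in turn holds if and only if $\sum_tq_tw^{-t-1}$ is rational with reduced denominator of degree at most $r$.

# 4 THE STRUCTURE BEHIND LOW HANKEL RANK

## 4.1 Shared recurrences

Fix $r\ge1$ and a set $\mathcal U$ of functions on $\mathcal S\times\mathcal A$.

**Assumption 4.1** (Shared Hankel rank $r$)**.** *There is a nonempty relatively open set of policies such that, for each $\pi$ in it, some $c^\pi\in\mathbb R^r$ satisfies*

$$q^{\pi,f}_{t+r}=\sum_{i=1}^rc^\pi_i\,q^{\pi,f}_{t+r-i}\qquad\text{for all }t\ge0,\ f\in\mathcal U.\tag{1}$$

**Scope.** The open set may be $\{\pi:J(\pi)>J^\star-\eta\}$ for any $\eta>0$. No bound on the coefficients and no mixing condition is required.

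The exact hypothesis for true values is the case $\mathcal U=\{R\}$. Indeed, $q_t^{\pi,R}=q_t^{\pi,Q^\pi}-\gamma q_{t+1}^{\pi,Q^\pi}$, so a recurrence for expected values passes to expected rewards. For learning, we will take $\mathcal U$ to be a critic class.

For examples, suppose $p=p_1+p_2$, where the rows of $p_2$ span a space of dimension $k$. Suppose also that each matrix $P_1^\pi$ induced by $p_1$ satisfies a monic polynomial of degree $\ell$. The state distributions under $\pi$ then span at most $\ell(k+1)$ dimensions, so Assumption 4.1 holds for all functions with $r=\ell(k+1)$. This includes low-rank MDPs, and arbitrary tasks of $\ell$ steps joined by low-rank transitions.

We first observe that, for exact rank, restricting to high-performing policies does not weaken the hypothesis.

**Proposition 4.2** (From an open set to all policies)**.** *Under Assumption 4.1, let $f\in\operatorname{span}\mathcal U$. Then $q^{\pi,f}$ has Hankel rank at most $r$ for every policy. Moreover, $\sum_tq_t^{\pi,f}w^{-t-1}$ is a ratio of two polynomials of total degree at most $r$ in $w$ and the action probabilities.*

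## 4.2 A low-rank part and $r$ layers

Call a state $s$ *pivotal* if two policies that differ only at $s$ give different sequences $q^{\pi,f}$ for some $f\in\mathcal U$. Let $\mathcal D$ be the set of pivotal states. For $s'\in\mathcal D$, define the effect of an action on the successor measure by

$$\Psi^\pi\big((s,a),s'\big)=\sum_{t\ge0}\gamma^t\Big[\Pr\nolimits_\pi(s_t=s'\mid s_0=s,a_0=a)-\Pr\nolimits_\pi(s_t=s'\mid s_0=s)\Big].\tag{2}$$

This is a matrix with rows indexed by $\mathcal S\times\mathcal A$ and columns indexed by $\mathcal D$.

**Theorem 4.3** (Structure theorem)**.** *Under Assumption 4.1, $\mathcal D$ has a partition into possibly empty layers $\mathcal D_1,\dots,\mathcal D_r$ such that the following hold for every policy $\pi$.*

(i) *The rows of $\Psi^\pi$ at nonpivotal states vanish.*

(ii) *Over the field of rational functions of $\gamma$,*

$$\Psi^\pi=L^\pi+N^\pi,\qquad\operatorname{rank}L^\pi\le r+1,$$

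*where $N^\pi((s,a),s')=0$ unless $s$ is pivotal and lies in an earlier layer than $s'$.*

(iii) *For every $\gamma\in(0,1)$ and every $j$, the submatrix of $\Psi^\pi$ with rows at states outside $\mathcal D_{<j}$ and columns in $\mathcal D_{\le j}$ has rank at most $r+1$.*

The proof identifies the coefficients of the polynomials in Proposition 4.2 with principal minors of a bordered version of $\Psi^{\pi_0}$. All large principal minors therefore vanish. Pivoting on a largest nonvanishing one removes the low-rank part, and what remains has no long paths. Proofs appear in Appendix A.

## 4.3 Coverability

Theorem 4.3 says nothing about the sizes of the entries of $L^\pi$ and $N^\pi$, which may have large cancellations. Positivity of occupancies supplies the missing quantitative control.

Let $Z$ be the last pair $(s_t,a_t)$ with $t\le\tau$ and $s_t\in\mathcal D$. Set $Z=*$ if there is none. Write $\rho^\pi$ for the law of $Z$ under $\pi$.

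**Theorem 4.4** (Hankel rank bounds coverability)**.** *Under Assumption 4.1, for each $f\in\operatorname{span}\mathcal U$ there is a function $\bar f$, independent of the policy, such that $\|\bar f\|_\infty\le\|f\|_\infty$ and*

$$\mathbb E_\pi[f(s_\tau,a_\tau)\mid Z]=\bar f(Z)\qquad\text{for every }\pi.\tag{3}$$

*Moreover,*

$$\sum_z\sup_\pi\rho^\pi(z)\le C_r:=8H(10K)^r.\tag{4}$$

If $\mathcal U$ contains all functions, every state is pivotal. Eq. (4) then bounds the usual discounted coverability coefficient $\sum_{s,a}\sup_\pi d^\pi(s,a)$.

One factor of $H$ is necessary. Suppose the environment makes one of $b$ offers uniformly at random. Rejecting draws a new offer, and accepting leads to an absorbing state specific to that offer. All functions share a recurrence of order two. The policy that accepts only offer $i$ gives its absorbing state occupancy $(H-1)/(H-1+b)$. The sum over $i$ tends to $H-1$ as $b\to\infty$.

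The proof in Appendix B pays this factor once in total, rather than once per layer.

# 5 LEARNING UNDER THE HYPOTHESIS

The learner receives finite classes $\mathcal F\subseteq\mathcal G$ of functions with values in $[0,H]$. We assume realizability and Bellman completeness in the form

$$Q^\star\in\mathcal F,\qquad\mathcal T\mathcal F\subseteq\mathcal G.\tag{5}$$

The learner interacts only through episodes started from $\mu$. Given recorded transitions $(s^i,a^i,R^i,\tilde s^i)$, define

$$\mathcal L_k(g,f)=\sum_{i<k}\Big(g(s^i,a^i)-R^i-\gamma\max_af(\tilde s^i,a)\Big)^2.$$

**Algorithm 1** Discounted GOLF

**Require:** classes $\mathcal F,\mathcal G$, budget $n$, confidence $\delta\in(0,1)$

1. Set $\iota=\log(4|\mathcal G|^2/\delta)$. Draw $n$ initial states, and let $\hat v(f)$ be the average of $\max_af(s,a)$ over them.
2. For $k=1,\dots,n$:
   - Choose $f_k\in\mathcal F$ maximizing $\hat v(f)$ subject to $\mathcal L_k(f,f)-\min_{g\in\mathcal G}\mathcal L_k(g,f)\le H^2\iota$. Choose arbitrarily if no $f$ is feasible.
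   - Run a greedy policy $\pi_k$ of $f_k$, and record the transition at a fresh random time $\tau$.
3. Return the mixture $\hat\pi$ that picks one $\pi_k$ uniformly at the start of an episode.

The algorithm uses $2n$ episodes of expected length at most $H$. It does not need the recurrences, the pivotal states, or the layers.

**Theorem 5.1** (Sample complexity)**.** *Assume Eq. (5). Suppose $\mathcal U=\{f-\mathcal Tf:f\in\mathcal F\}$ satisfies Assumption 4.1 under some kernel $p'$ with $\sup_{s,a}\|p(\cdot|s,a)-p'(\cdot|s,a)\|_{\rm TV}\le\zeta\le1$. With probability at least $1-\delta$,*

$$J^\star-J(\hat\pi)\le10H^2\sqrt{\frac{C_r\,\iota\log(n+1)}{n}}+3H^{5/2}\sqrt{C_r\,\zeta\log(n+1)}.\tag{6}$$

*In particular, if $\mathcal G$ satisfies Assumption 4.1 under $p$, then $\widetilde O\big((10K)^rH^5\varepsilon^{-2}\log(|\mathcal G|/\delta)\big)$ episodes suffice for an $\varepsilon$-optimal policy.*

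The proof appears in Appendix C.

# 6 LOWER BOUNDS

Each family below consists of $N$ MDPs with a common known kernel. It comes with common classes $\mathcal F\subseteq\mathcal G$ that satisfy Eq. (5) in every instance, with $|\mathcal G|\le N^2$. A learner *succeeds* if, on every instance, it returns an $\varepsilon$-optimal policy with probability at least $3/4$. Its output need not be stationary.

**Theorem 6.1** (Necessity of the rate and of the assumptions)**.**

(i) *Let $H\ge r$ and $\varepsilon\le1/32$. There is a family with $N=K^r$ in which $\mathcal G$ satisfies Assumption 4.1, and success requires $K^r/(1536\varepsilon^2)$ episodes.*

(ii) *Let $K=2$, $r=2\ell$, $H\ge r+1$ and $\varepsilon=1/16$. There is a family with $N=\lfloor(H-1)/\ell\rfloor^\ell$ for which success requires $3N/4-13$ episodes, although both of the following hold:*

- *Under every policy $\pi$, the expected sequences of $Q^\pi$ and of each individual $g\in\mathcal G$ have Hankel rank at most $r$.*
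- *Under the greedy policy of each $f\in\mathcal F$, all of $\mathcal G$ shares a recurrence of order $r$.*

(iii) *Let $H\ge r+1$ and $\varepsilon=1/16$. There is a family with $N=K^{\lfloor H\rfloor}$ for which success requires $3N/4-13$ episodes. Yet a single coefficient vector satisfies Eq. (1) up to an error of $(r/(H-1))^r\|f\|_\infty$, for all policies, functions and times.*

Part (i) matches Theorem 5.1 up to $10^r$, a polynomial in $H$, and logarithms. Under either weaker hypothesis in part (ii), no bound can be polynomial in $H$ and $\log|\mathcal G|$ with degree independent of $r$. Part (iii) shows that a small recurrence residual can conceal an exponentially hard problem. The constructions appear in Appendix D.

# 7 CONCLUSION

An exact order-$r$ recurrence, shared by a class of critics on an open set of policies, forces a low-rank-plus-triangular structure on the states where actions matter. Under realizability and Bellman completeness, $r$ then takes the place of the horizon in the exponent of the sample complexity. The hypothesis for true values alone yields the same structure, but not the same learning guarantee.

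Our analysis covers expected sequences in finite MDPs. It does not address the empirical ranks of individual rollouts or the training dynamics of Q-Hankeling. Two questions remain open. The first is whether Theorem 4.4 has an approximate version for residuals far below $(r/H)^r$, uniformly in $|\mathcal S|$. The second is whether Bellman completeness can be removed.

# A HANKEL RANK AND LAYERS

## A.1 Degree of the generating function

For a pair $e=(s,a)$, write $s(e)=s$ and $u_e=p(\cdot|s,a)-P_0(\cdot|s)$. Let $f_0(s)=K^{-1}\sum_af(s,a)$. For $x\in\mathbb R^{\mathcal S\times\mathcal A}$, put

$$\pi_x(a|s)=\frac1K+x_{s,a}-\frac1K\sum_{a'}x_{s,a'}.$$

This map is onto the affine hull of the policies, and $\pi_x=\pi$ when $x=\pi$. Averaging $p$ and $f$ over $\pi_x$ gives

$$P_x=P_0+\sum_ex_e\mathbf 1_{s(e)}u_e,\qquad f_x=f_0+\sum_ex_e\big(f(e)-f_0(s(e))\big)\mathbf 1_{s(e)}.$$

Define the polynomials $q_t(x)=\mu P_x^tf_x$ and the generating function

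$$\Phi_f(x,w)=\sum_{t\ge0}q_t(x)w^{-t-1}=\mu(wI-P_x)^{-1}f_x.$$

*Proof of Proposition 4.2.* Eq. (1) passes to linear combinations. Every $(r+1)\times(r+1)$ minor of $(q_{i+j}(x))$ is therefore a polynomial that vanishes on a nonempty open set of $x$. It vanishes identically, which proves the first claim.

Write $\Phi_f=A/B$ in lowest terms in $\mathbb R[x,w]$. By Gauss's lemma, this fraction is also reduced in $\mathbb R(x)[w]$. Kronecker's theorem over $\mathbb R(x)$ gives $\deg_wB\le r$.

The polynomial $\chi=\det(wI-P_x)$ has both total degree and $w$-degree equal to $|\mathcal S|$. Both degrees are additive under multiplication, and the second never exceeds the first. They therefore agree on every divisor of $\chi$. Since $B$ divides $\chi$, we get $\deg B\le r$. Finally, $\chi\Phi_f=\mu\operatorname{adj}(wI-P_x)f_x$ has total degree at most $|\mathcal S|$, so $\deg A\le\deg B$. □

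## A.2 Principal minors

We work over the field $\mathbb F=\mathbb R(w)$, with $w=1/\gamma$. Set $\Lambda=(wI-P_0)^{-1}$ and

$$\Gamma_{e,e'}=u_e\Lambda\mathbf 1_{s(e')},\qquad b_{e}=\mu\Lambda\mathbf 1_{s(e)},\qquad c_e=f(e)-f_0(s(e))+u_e\Lambda f_0,\qquad g=\mu\Lambda f_0.$$

Here $c_e$ is the advantage of $e$ under $\pi_0$ for the reward $f$. For $s(e')\in\mathcal D$, we have $\Gamma_{e,e'}=\Psi^{\pi_0}(e,s(e'))$. Every $b_e$ is nonzero, because every state is reachable. With $X=\operatorname{diag}(x)$, expanding the resolvent in powers of $x$ gives

$$\Phi_f=g+bX(I-\Gamma X)^{-1}c.\tag{7}$$

Let $E$ be the set of pairs $e$ such that $\Phi_f$ depends on $x_e$ for some $f\in\mathcal U$. A nonzero polynomial cannot vanish on a neighborhood of $x=0$, where $\pi_x$ is a policy. Hence $\mathcal D=s(E)$.

A real vector space is not a finite union of proper subspaces. We can therefore choose $f^\circ\in\operatorname{span}\mathcal U$ such that $\Phi_{f^\circ}$ depends on every $x_e$ with $e\in E$.

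**Lemma A.1.** *If $e\notin E$, then $c_e=0$ for every $f\in\operatorname{span}\mathcal U$, and $\Gamma_{e,e'}=0$ for every $e'\in E$.*

*Proof.* Put $\alpha=(I-\Gamma X)^{-1}c$ and $\beta=b(I-X\Gamma)^{-1}$. Differentiating gives

$$\frac{\partial\Phi_f}{\partial x_e}=\beta_e\alpha_e,\qquad\frac{\partial\alpha_e}{\partial x_{e'}}=\big[(I-\Gamma X)^{-1}\Gamma\big]_{e,e'}\,\alpha_{e'}.\tag{8}$$

Since $\beta_e(0)=b_e\ne0$, the first identity shows that $\alpha_e\equiv0$ for $e\notin E$. In particular, $c_e=\alpha_e(0)=0$.

For $f=f^\circ$, the same identity shows that $\alpha_{e'}\not\equiv0$ for $e'\in E$. The bracket in the second identity must then vanish identically. Evaluate it at $x=0$. □

If $E$ is empty, Theorem 4.3 is trivial. Otherwise take $f=f^\circ$, restrict $\Gamma,b,c,X$ to $E$, and form the matrix

$$M=\begin{pmatrix}\Gamma&c\\ b&g\end{pmatrix},$$

indexed by $E\cup\{*\}$. Eq. (7) remains valid after this restriction. The *graph* of a matrix has an arc $i\to j$ for each nonzero entry $(i,j)$, including loops.

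**Lemma A.2.** *The graph of $M$ is strongly connected. Every nonsingular principal submatrix of $M$ has at most $r$ indices in $E$.*

*Proof.* There is an arc $*\to e$ for each $e\in E$, because $b_e\ne0$. Expanding $\alpha_e\not\equiv0$ as a power series yields a walk from $e$ to a pair $e'$ with $c_{e'}\ne0$. By Lemma A.1, read backward along the walk, all its vertices lie in $E$. This proves strong connectivity.

Let $\Delta=\det(I-\Gamma X)$. Eq. (7) and the Schur complement formula give

$$\det\big(I-M\operatorname{diag}(x,y)\big)=\Delta-y\,\Delta\Phi_f.$$

Thus $\Delta$ and $\Delta\Phi_f$ are polynomials in $\mathbb F[x]$ of degree at most one in each variable. Up to sign, their coefficients are the principal minors of $M$.

These two polynomials are coprime. If a common factor involved $x_e$, neither cofactor would involve $x_e$. Then $\Phi_f$ would not depend on $x_e$, contrary to the choice of $f^\circ$.

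Coprimality and $\Phi_f=A/B$ imply that $\Delta$ divides $B$ and $\Delta\Phi_f$ divides $A$ in $\mathbb F[x]$. Both therefore have degree at most $r$ in $x$. □

## A.3 Removing the low-rank part

Among the sets $V\subseteq E\cup\{*\}$ with $M_{VV}$ nonsingular, including the empty set, choose one that maximizes $|V\cap E|$. Then $|V\cap E|\le r$ and $|V|\le r+1$. Let $W$ be the complement of $V$, and form the principal pivot transform

$$\widetilde M=\begin{pmatrix}M_{VV}^{-1}&-M_{VV}^{-1}M_{VW}\\ M_{WV}M_{VV}^{-1}&M_{WW}-M_{WV}M_{VV}^{-1}M_{VW}\end{pmatrix}.$$

**Lemma A.3.** *A walk in the graph of $\widetilde M$ that stays in $E\setminus V$ has at most $r$ vertices.*

*Proof. Step 1: two properties of the pivot.* We have $Mu=v$ if and only if $\widetilde M(v_V,u_W)=(u_V,v_W)$. It follows that $\widetilde M_{YY}$ is singular exactly when some nonzero $u$, supported on $V\triangle Y$, has $Mu=0$ on $V\triangle Y$. That is, $\widetilde M_{YY}$ is singular exactly when the principal submatrix of $M$ on $V\triangle Y$ is singular.

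The graph of $\widetilde M$ is strongly connected. Otherwise $\widetilde M$ would be block triangular for some nontrivial partition of the indices. Sums, products and inverses of its blocks preserve this zero pattern. Pivoting $\widetilde M$ on $V$ returns $M$, so $M$ would have the same pattern, contradicting Lemma A.2.

*Step 2: no cycle has positive weight.* Give weight $\omega=1$ to vertices in $E\setminus V$, weight $-1$ to vertices in $E\cap V$, and weight $0$ to $*$. Then $|(V\triangle Y)\cap E|=|V\cap E|+\omega(Y)$. By Step 1 and the choice of $V$, $\widetilde M_{YY}$ is singular whenever $\omega(Y)>0$.

Suppose a cycle of positive weight exists. Take one with the fewest vertices, and let $Y$ be its vertex set. It contributes a nonzero term to $\det\widetilde M_{YY}=0$, so a second permutation of $Y$ also contributes a nonzero term. Together, the two permutations form a multigraph with in-degree and out-degree two at every vertex of $Y$.

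Some arc of the second permutation is not on the cycle. With part of the cycle, it forms a cycle on fewer than $|Y|$ vertices. Remove this shorter cycle and decompose the balanced remainder into cycles. The resulting cycles cover each vertex of $Y$ twice, and at most one of them covers all of $Y$. Those on fewer than $|Y|$ vertices have total weight at least $\omega(Y)>0$. One of them has positive weight, contradicting minimality.

*Step 3: close the walk.* By Step 2, a walk in $E\setminus V$ has distinct vertices. Suppose it has $k\ge2$ of them. Return from its last vertex to its first along a simple path, which exists by Step 1. The resulting closed walk has weight at least $k-|V\cap E|$. It decomposes into cycles, so its weight is at most zero. Hence $k\le r$. □

*Proof of Theorem 4.3.* We first treat $\Psi=\Psi^{\pi_0}$. Its rows outside $E$ vanish by Lemma A.1. For $e\in E$ and $s'\in\mathcal D$, set

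$$L(e,s')=M_{e,V}M_{VV}^{-1}M_{V,e'},$$

where $e'\in E$ is any pair at $s'$. The choice of $e'$ is immaterial, because that column of $M$ depends only on $s(e')$. Set the other rows of $L$ to zero, and let $N=\Psi-L$.

Then $\operatorname{rank}L\le r+1$. For $e,e'\in E$, the entry $N(e,s(e'))$ is zero if $e\in V$ or $e'\in V$. Otherwise it equals $\widetilde M_{e,e'}$.

Draw an arc $s\to s'$ on $\mathcal D$ when $N((s,a),s')\ne0$ for some $a$. Consider a walk $s_1\to\dots\to s_k$ with $k\ge2$. Choose a pair $e_i$ witnessing the arc out of $s_i$ for $i<k$, and any $e_k\in E$ at $s_k$. These pairs form a walk of $\widetilde M$ in $E\setminus V$, so $k\le r$ by Lemma A.3. Define the layer of $s$ as the largest number of vertices in a walk ending at $s$. Every arc increases the layer, which proves (i) and (ii) for $\pi_0$.

For a general policy, let $\Pi$ be the $\mathcal D\times(\mathcal S\times\mathcal A)$ matrix with entries $\Pi(s,(s,a))=\pi(a|s)$ and zeros elsewhere. Expand $(wI-P^\pi)^{-1}$ around $P_0$. Terms that reach $\mathcal D$ through a deviation at a nonpivotal state vanish by Lemma A.1. The matrix with entries $u_e(wI-P^\pi)^{-1}\mathbf 1_{s'}$, for $s'\in\mathcal D$, is therefore

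$$\Psi(I-\Pi\Psi)^{-1}=N(I-\Pi N)^{-1}+(I-\Psi\Pi)^{-1}L(I-\Pi N)^{-1}.$$

The left side has zero rows at nonpivotal states. On the right, the first term is strictly layer-increasing and the second has rank at most $r+1$. We obtain $\Psi^\pi$ by subtracting from each row the $\pi$-average of the rows at the same state. This preserves all three properties and proves (i) and (ii).

Finally, $N^\pi$ vanishes on the submatrix in (iii). The minors of size $r+2$ of that submatrix thus vanish as rational functions. The entries of $\Psi^\pi$ have no poles in $(0,1)$, so these minors vanish for every $\gamma\in(0,1)$. □

# B COVERABILITY

*Proof of Theorem 4.4. Step 1: excursions do not depend on the policy.* Let $\mathcal V$ be the space of reward functions whose advantage under $\pi_0$ vanishes at every nonpivotal state. It contains the constants. By Lemma A.1, it also contains $\mathcal U$ and every state function supported on $\mathcal D$.

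Let $T$ be the first time $t\ge0$ with $s_t\in\mathcal D$. For $f\in\mathcal V$, set

$$W_f(s)=\mathbb E_{\pi_0}\Big[\sum_{t<T}\gamma^tf(s_t,a_t)\,\Big|\,s_0=s\Big].$$

The function $h=(I-\gamma P_0)W_f-f_0$ is supported on $\mathcal D$. Thus $W_f$ is the $\pi_0$-value function of the reward $f+h\in\mathcal V$. Consequently,

$$W_f(s)=f(s,a)+\gamma\,p(\cdot|s,a)W_f\qquad\text{for all }s\notin\mathcal D\text{ and all }a.$$

Iterating this identity shows that any policy can replace $\pi_0$ in the definition of $W_f$.

For $s\in\mathcal D$, put $w_f(s,a)=f(s,a)+\gamma\,p(\cdot|s,a)W_f$. Also put $w_f(*)=\mu W_f$ and $d^\pi(*)=1-\gamma$. The Markov property gives

$$\mathbb E_\pi\big[f(s_\tau,a_\tau)\mathbb I[Z=z]\big]=d^\pi(z)\,w_f(z).\tag{9}$$

Taking $f=1$ shows that $\rho^\pi(z)=d^\pi(z)w_1(z)$. Eq. (3) follows with $\bar f=w_f/w_1$, where $0/0=0$. The bound on $\bar f$ follows from $|w_f|\le\|f\|_\infty w_1$.

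*Step 2: decompose the occupancy on one layer.* Let $G=(I-\gamma P_0)^{-1}$ and $\nu_0=(1-\gamma)\mu$. We construct measures $\nu_0\le\nu_1\le\dots\le\nu_r$ such that

$$d^\pi(s)\le(\nu_jG)(s)\qquad\text{for all }\pi\text{ and all }s\in\mathcal D_{\le j}.\tag{10}$$

Suppose $\nu_{j-1}$ is given. Write $Y=\mathcal D_{<j}$ and $m=\nu_{j-1}G$. Let $G_Y$ be the inverse of the restriction of $I-\gamma P_0$ to $\mathcal S\setminus Y$, extended by zeros. It has nonnegative entries. Solving the occupancy flow equation on $\mathcal S\setminus Y$ gives $d^\pi=\phi^\pi+\psi^\pi$ there, where

$$\phi^\pi=\Big[\nu_0+\gamma\sum_{s\in Y,\,a}d^\pi(s,a)\,p(\cdot|s,a)\Big]G_Y,\qquad\psi^\pi=\gamma\sum_{s\notin Y,\,a}d^\pi(s,a)\,u_{s,a}G_Y.$$

For $s\in Y$ we have $d^\pi(s,a)\le m(s)$, and $\sum_ap(\cdot|s,a)=KP_0(\cdot|s)$. Hence, on $\mathcal S\setminus Y$,

$$0\le\phi^\pi\le K_j\Big[\nu_{j-1}+\gamma\sum_{s\in Y}m(s)P_0(\cdot|s)\Big]G_Y=K_jm.\tag{11}$$

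Here $K_j=K$ for $j\ge2$, and $K_1=1$ because $Y$ is then empty. The equality follows from $m=\nu_{j-1}+\gamma mP_0$.

For $s'\in\mathcal D_j$, the function $(I-\gamma P_0)G_Y\mathbf 1_{s'}$ is supported on $Y\cup\{s'\}$. So $G_Y\mathbf 1_{s'}$ is a linear combination of the columns of $G$ indexed by $\mathcal D_{\le j}$. The restriction of $\gamma u_{s,a}G_Y$ to $\mathcal D_j$ is therefore a fixed linear image of the row $\Psi^{\pi_0}((s,a),\cdot)$ restricted to $\mathcal D_{\le j}$. By Theorem 4.3(iii), the restrictions of all the $\psi^\pi$ to $\mathcal D_j$ span at most $r+1$ dimensions.

*Step 3: cover the low-dimensional term.* In this step all vectors are restricted to $\mathcal D_j$. Let $\bar d=\sup_\pi d^\pi$ pointwise. Eq. (11) gives $|\psi^\pi|\le\max(\bar d,K_jm)$. The same bound holds on the closed absolutely convex hull of $\{\psi^\pi\}$, which is the unit ball of a norm on its span.

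By the standard volume bound, $\{\psi^\pi\}$ contains a $1/2$-net $\{\psi^{\pi_i}\}$ in this norm with at most $5^{r+1}$ elements. Put $\sigma=\sum_id^{\pi_i}$, so that $\|\sigma\|_1\le5^{r+1}$. Since $\psi^{\pi_i}\le d^{\pi_i}$, every policy satisfies

$$d^\pi\le K_jm+\sigma+\tfrac12\max(\bar d,K_jm).$$

Taking the supremum over $\pi$ gives $\bar d\le2K_jm+2\sigma$. Extend $\sigma$ by zeros. Since $\sigma G\ge\sigma$, Eq. (10) holds with $\nu_j=2K_j\nu_{j-1}+2\sigma$.

*Step 4: sum the bounds.* As $K\ge2$, the recursion gives

$$\|\nu_r\|_1\le(2K)^{r-1}\big(2+\tfrac83\cdot5^{r+1}\big)\le3\cdot5^{r+1}(2K)^{r-1}.$$

The uniform policy started from the measure $\nu_r$ has total discounted mass $H\|\nu_r\|_1$. Splitting this mass according to the last pair in $\mathcal D\times\mathcal A$, as in Eq. (9), yields

$$\frac1K\sum_{s\in\mathcal D,\,a}(\nu_rG)(s)\,w_1(s,a)\le H\|\nu_r\|_1.$$

Combining this with Eq. (10) and $\rho^\pi(*)\le1$, we obtain

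$$\sum_z\sup_\pi\rho^\pi(z)\le1+KH\|\nu_r\|_1\le1+7.5H(10K)^r\le C_r.\qquad\square$$

# C SAMPLE COMPLEXITY

*Proof of Theorem 5.1.* Steps 1 and 2 follow Jin et al. (2021) and Xie et al. (2023), respectively.

*Step 1: confidence sets.* Fix $f\in\mathcal F$ and $g\in\mathcal G$. Let $\Delta_i=(g-\mathcal Tf)(s^i,a^i)$ and

$$\xi_i=R^i+\gamma\max_af(\tilde s^i,a)-(\mathcal Tf)(s^i,a^i).$$

Given the past and $(s^i,a^i)$, the variable $\xi_i$ has mean zero and lies in an interval of length $H$. By Hoeffding's lemma, $\exp\big(H^{-2}\sum_{i<k}(2\Delta_i\xi_i-\Delta_i^2/2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$, for all $k$,

$$\mathcal L_k(g,f)-\mathcal L_k(\mathcal Tf,f)=\sum_{i<k}(\Delta_i^2-2\Delta_i\xi_i)\ge\frac12\sum_{i<k}\Delta_i^2-H^2\iota.\tag{12}$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, Ville's inequality also gives, with probability at least $1-e^{-\iota}$, for all $k$,

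$$\sum_{i<k}\mathbb E_{d^{\pi_i}}(f-\mathcal Tf)^2\le2\sum_{i<k}(f-\mathcal Tf)^2(s^i,a^i)+2H^2\iota.\tag{13}$$

Let $v(f)=\mathbb E_{s\sim\mu}\max_af(s,a)$. Hoeffding's inequality gives $|\hat v(f)-v(f)|\le H\sqrt{\iota/(2n)}$ with probability at least $1-2e^{-\iota}$. All these events hold for all $f$ and $g$ with probability at least $1-\delta$, and we work on their intersection.

Eq. (12) with $f=Q^\star$ shows that $Q^\star$ is always feasible. Write $e_k=f_k-\mathcal Tf_k$. Take $f=g=f_k$ in Eqs. (12) and (13), and use feasibility together with $\mathcal Tf_k\in\mathcal G$. This gives

$$\sum_{i<k}\mathbb E_{d^{\pi_i}}e_k^2\le10H^2\iota.\tag{14}$$

Telescoping along $\pi_k$ gives $v(f_k)-J(\pi_k)=H\,\mathbb E_{d^{\pi_k}}e_k$. By optimism,

$$J^\star-J(\pi_k)\le H\sqrt{2\iota/n}+H\,\mathbb E_{d^{\pi_k}}e_k.\tag{15}$$

*Step 2: apply coverability.* Coupling trajectories shows that the occupancies of a policy under $p$ and $p'$ differ by at most $H\zeta$ in total variation. Apply Theorem 4.4 to $p'$, and write $\rho_k=\rho^{\pi_k}$. Eq. (3), Jensen's inequality and Eq. (14) give

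$$\mathbb E_{d^{\pi_k}}e_k\le\langle\rho_k,\bar e_k\rangle+2H^2\zeta,\qquad\langle S_k,\bar e_k^2\rangle\le B:=10H^2\iota+nH^3\zeta,$$

where $S_k=\sum_{i<k}\rho_i$.

Let $m(z)=\sup_\pi\rho^\pi(z)$, and discard those $z$ with $m(z)=0$. Call $(k,z)$ *early* if $S_k(z)<m(z)$, and *late* otherwise. For each $z$, the early terms $\rho_k(z)$ sum to at most $2m(z)$. They contribute at most $2HC_r$ to $\sum_k\langle\rho_k,\bar e_k\rangle$.

For late terms, $S_k\ge(m+S_k)/2$. Using $x\le2\log(1+x)$ on $[0,1]$ and telescoping,

$$\sum_{\text{late}}\frac{\rho_k(z)^2}{S_k(z)}\le2\sum_zm(z)\sum_{k=1}^n\frac{\rho_k(z)}{m(z)+S_k(z)}\le4C_r\log(n+1).$$

Cauchy–Schwarz now gives

$$\sum_{k=1}^n\langle\rho_k,\bar e_k\rangle\le2HC_r+\sqrt{4C_r\,nB\log(n+1)}.$$

*Step 3: average.* Averaging Eq. (15) over $k$ bounds $J^\star-J(\hat\pi)$ by

$$H\sqrt{\frac{2\iota}n}+\frac{2H^2C_r}n+H^2\sqrt{\frac{40C_r\iota\log(n+1)}n}+2H^{5/2}\sqrt{C_r\zeta\log(n+1)}+2H^3\zeta.$$

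For $n\ge C_r$, this is at most the right side of Eq. (6), since $\iota\ge1$ and $C_r\ge160H$. For $n<C_r$, that right side exceeds $H$ and the bound is trivial.

The last assertion follows with $\zeta=0$, because $f-\mathcal Tf\in\operatorname{span}\mathcal G$. □

# D LOWER-BOUND CONSTRUCTIONS

*Proof of Theorem 6.1.* Each kernel below has $N$ *final* state–action pairs, which lead to an absorbing state. Rewards are paid only at final pairs, and an episode visits at most one of them. Instance $j$ has mean reward $R_j$, Bellman operator $\mathcal T_j$, and optimal critic $Q_j^\star$. Set

$$\mathcal F=\{Q_j^\star\}_j,\qquad\mathcal G=\{\mathcal T_iQ_j^\star\}_{i,j}=\{Q_j^\star-R_j+R_i\}_{i,j}.$$

These functions take values in $[0,1]$ and vanish at the absorbing state. Eq. (5) holds in every instance.

*Part (i).* Use a deterministic $K$-ary tree with $r$ decision levels. Then $q_t^{\pi,g}=0$ for all $t\ge r$ and $g\in\mathcal G$, so Assumption 4.1 holds.

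We apply the usual bandit argument (Mannor & Tsitsiklis, 2004). Let $\Delta=8\varepsilon\le1/4$. In instance $j$, final pair $j$ pays a Bernoulli reward of mean $1/2+\Delta$, and the others pay Bernoulli rewards of mean $1/2$. Since $\gamma^{r-1}\ge1/e$, an $\varepsilon$-optimal policy reaches $j$ with probability at least $1-e/8>1/2$. No policy is therefore $\varepsilon$-optimal in two instances.

Let $n_j$ be the expected number of visits to $j$ in $n$ episodes when all means are $1/2$. The KL divergence from this reference experiment to instance $j$ is $-\frac{n_j}2\log(1-4\Delta^2)\le3n_j\Delta^2$. By Pinsker's and Jensen's inequalities, the average success probability is at most

$$\frac1N+\sqrt{\frac{3n\Delta^2}{2N}}.$$

Since $N\ge2$, success requires $n\ge N/(24\Delta^2)=N/(1536\varepsilon^2)$.

*A common argument for (ii) and (iii).* In instance $j$, final pair $j$ pays one and all other rewards are zero. We verify below that $J^\star\ge e^{-2}$. A $1/16$-optimal policy must then reach $j$ with probability greater than $1/14$. Any policy is thus $1/16$-optimal in at most 13 instances.

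Couple the run on instance $j$ with a run in which all rewards are zero. The two agree unless the latter visits $j$. It visits at most $n$ final pairs, so the average success probability is at most $(n+13)/N$. Success therefore requires $n\ge3N/4-13$.

We will use that a geometric time $T\ge1$ with success probability $\theta$ satisfies

$$\mathbb E\gamma^T=\Big(1+\frac1{\theta(H-1)}\Big)^{-1}.\tag{16}$$

*Part (ii).* The construction uses slow random progress, as does the lower bound of Sekhari et al. (2021). Take a $b$-ary tree of depth $\ell$, with $b=\lfloor(H-1)/\ell\rfloor$. A state consists of an internal node and an offered child. The process starts at the root, and the offer is drawn uniformly at every step. One action stays at the node and the other moves to the offered child. Accepting a leaf is a final pair. Waiting for the correct child at each node gives $J^\star\ge(1+1/\ell)^{-\ell}\ge1/e$ by Eq. (16).

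Each $g\in\mathcal G$ is supported on the internal ancestors of at most two leaves. In instance $j$, each $Q^\pi$ is supported on the internal ancestors of leaf $j$. Under any stationary policy, the probabilities of the nodes in an ancestor-closed set evolve by a fixed linear map, because the offer is uniform given the node. Cayley–Hamilton gives a recurrence of order at most $2\ell$ for each of these functions.

The greedy policy of $Q_j^\star$ stays among the $\ell$ internal ancestors of $j$ until absorption. Under it, all of $\mathcal G$ shares a recurrence of order $\ell$, and hence one of order $r$.

*Part (iii).* Start at the first of $r$ consecutive waiting states. Whatever the action, the process advances with probability $\theta=r/(H-1)$ and otherwise stays. The last waiting state leads to the root of a deterministic $K$-ary tree with $\lfloor H\rfloor$ decision levels. By Eq. (16),

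$$J^\star\ge(1+1/r)^{-r}\gamma^{H-1}\ge e^{-2}.$$

For every policy,

$$\mu\big(P^\pi-(1-\theta)I\big)^r=\theta^r\delta_{\rm root}.$$

Multiply on the right by $(P^\pi)^t$ and then by the $\pi$-average of $f$. This shows that the recurrence with characteristic polynomial $(w-1+\theta)^r$ has residual at most $\theta^r\|f\|_\infty$ at every time. □
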